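# A Short Analysis of Zero-Regret Performative Prediction Under Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a deployed decision shifts the data on which it is evaluated. Yan and Cao [2023] introduced an adaptive primal-dual algorithm for such problems under inequality constraints, and stated that $\sqrt T+2T$ samples give $\mathcal O(\sqrt T)$ regret and constraint violation over $T$ rounds. Their analysis runs through ten lemmas. We analyze the same algorithm, with the same stepsizes, through three short ones. The idea is to let the gradient error grow with the distance to the optimum and to cancel this growth against strong convexity. Both guarantees then follow from one inequality. The original claims need three corrections, most importantly that $\mathcal O(\sqrt T)$ violation can fail when no Lagrange multiplier exists. We justify each correction by a counterexample. We also recover the original theorem, with its exact constants, once the horizon and the offline sample are large enough.

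## 1 Introduction

Learning methods usually treat the data distribution as fixed. In lending, pricing and routing, however, the population reacts to the rule applied to it. *Performative prediction* [Perdomo et al., 2020] models this reaction by a map from decisions to distributions. The map is unknown, so the learner cannot compute the gradient of its own risk.

Decisions often have to satisfy constraints as well. For location families, Yan and Cao [2023] proposed a primal-dual algorithm that builds approximate gradients from $n$ offline samples and an online estimate of the shift. Their Theorem 1 gives explicit bounds, from which they read off $\mathcal O(\sqrt T+T/n)$ regret and $\mathcal O(\sqrt T+T^{3/4}/\sqrt n)$ constraint violation.

This paper addresses two questions. *How little is needed to prove these guarantees? In what form are they true?* The original route bounds the gradient error at every iterate and later converts distances to the optimum back into regret. We skip the conversion. The descent inequality already contains a negative squared distance, which cancels the part of the gradient error that depends on the iterate. What remains is essentially a variance at one fixed point.

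Our contributions are as follows.

- **A short proof.** One potential function and one error estimate give both guarantees, for every value of the control parameter in the original interval. The proof needs no Wasserstein sensitivity or mixture-convexity argument, and it removes the factor $\gamma/(\gamma-a)$ from the regret. Its only outside tool is Hoeffding's inequality for vectors.
- **A correct statement.** Read literally, the original assumptions admit no loss function. We work under weaker assumptions that can be met. There the printed bounds are false for some $T$ and $n$, so we do not claim them in that generality. We prove corrected bounds for all $T\ge32L_g^2$ and all $n$, and the printed theorem for all large $T$ and $n$. The regret rate holds as claimed. The violation rate holds whenever a Lagrange multiplier exists, and can fail otherwise.

### 1.1 Related Work

Perdomo et al. [2020] distinguished performatively stable points from performative optima. Miller et al. [2021] proved that the performative risk of a location family is convex under suitable curvature conditions. Our Lemma 1 is their result, with a direct proof. The estimator with injected noise and its error recursion are due to Narang et al. [2022, §6.3]. Primal-dual methods aimed at stable points were studied by Wood and Dall'Anese [2023] and Lauand and Dall'Anese [2026].

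The regularized primal-dual update and the potential argument behind our Lemma 2 come from Mahdavi et al. [2012], who obtained $\mathcal O(T^{3/4})$ violation. Using a multiplier to sharpen a violation bound is standard; see, e.g., Yu and Neely [2016]. Yu et al. [2026] avoid Slater's condition by changing the dual update.

Gradient deviation bounds that scale with the distance to the optimum were developed by Xu and Zeevi [2020] through generic chaining. We need only a weak version, which we obtain by shrinking a convex set toward a maximizer and comparing volumes. That device appears in Zabinsky and Smith [1992] and Blum and Kalai [1999].

The closest work is Yan and Cao [2023], to whom the problem, the algorithm and the form of the bounds are due. We refer to their arXiv version and use none of their lemmas. We know of no other proof of their theorem.

## 2 Problem Setup

Decisions $\theta$ lie in a set $\Theta\subset\mathbb R^d$ with more than one point. Deploying $\theta$ returns a sample $Z_0+A\theta\in\mathbb R^k$, where $Z_0\sim\mathcal D_0$ is drawn independently of everything else. The matrix $A$ and the distribution $\mathcal D_0$ are unknown. Let $\Sigma$ be the covariance of $\mathcal D_0$ and let $\rho:=\sigma_{\max}(A)$. Given a loss $\ell$ and constraints $g:\Theta\to\mathbb R^m$, the problem is

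$$
\min_{\theta\in\Theta}\ \mathrm{PR}(\theta):=\mathbb E\,\ell(\theta;Z_0+A\theta)\quad\text{s.t.}\quad g(\theta)\preceq0 .
$$

Let $\theta_*$ be a solution. The regret and the vector of constraint violations are

$$
\mathrm{Reg}:=\sum_{t=1}^T\big(\mathbb E\,\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_*)\big),\qquad \mathrm{Vio}:=\sum_{t=1}^T\mathbb E\,g(\theta_t).
$$

A vector $\lambda_*\succeq0$ is a *Lagrange multiplier* if

$$
\mathrm{PR}(\theta)+\lambda_*^\top g(\theta)\ge\mathrm{PR}(\theta_*)\quad\text{for all }\theta\in\Theta. \tag{1}
$$

For the convex problems considered below, one exists if some point of $\Theta$ satisfies all constraints strictly (Slater's condition) [Rockafellar, 1970, §28].

## 3 Adaptive Primal-Dual Algorithm

For a matrix $A'\in\mathbb R^{k\times d}$, define

$$
G(\theta,z,A'):=\nabla_\theta\ell(\theta;z+A'\theta)+A'^\top\nabla_Z\ell(\theta;z+A'\theta),
$$

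so that $\nabla\mathrm{PR}(\theta)=\mathbb E\,G(\theta,Z_0,A)$. Let $J(\theta)$ be the matrix whose rows are the gradients, or subgradients, of the $g_i$.

> **Algorithm 1** [Yan and Cao, 2023]. Deploy $\theta=0$ to collect $Z_{0,1},\dots,Z_{0,n}$. Choose $\theta_1\in\Theta$, and set $\lambda_1=0$ and $\widehat A_0=0$. For $t=1,\dots,T$:
>
> 1. Draw noise $u_t$. Deploy $\theta_t$ and $\theta_t+u_t$ to obtain $Z_t$ and $Z_t'$.
> 2. Set $\widehat A_t=\widehat A_{t-1}+\zeta_t(Z_t'-Z_t-\widehat A_{t-1}u_t)u_t^\top$.
> 3. Set $\widehat G_t=\frac1n\sum_{i=1}^nG(\theta_t,Z_{0,i},\widehat A_t)$.
> 4. Set $p_t=\widehat G_t+J(\theta_t)^\top\lambda_t$ and $q_t=g(\theta_t)-\delta\eta\lambda_t$.
> 5. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta p_t)$ and $\lambda_{t+1}=[\lambda_t+\eta q_t]^+$.

Step 2 has the sign used in their text and proofs. Their pseudocode misprints it.

## 4 Convergence Analysis

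We first list the assumptions. We then state an inequality for the primal-dual iteration and a bound on the gradient error, and combine the two.

Let $\mathcal Z\subseteq\mathbb R^k$ be a convex set that almost surely contains the sets $Z_{0,i}+A\Theta$ and the points $Z_{0,i}+\widehat A_t\theta_t$. The main case is $\mathcal Z=\mathbb R^k$.

**Assumption 1 (Loss).** On $\Theta\times\mathcal Z$ we have $\|\nabla_\theta\ell\|\le L_\theta$ and $\|\nabla_Z\ell\|\le L_Z$. Both gradients are $\beta$-Lipschitz in $Z$ and $\beta'$-Lipschitz in $\theta$.

**Assumption 2 (Risk).** On $\Theta$, the risk $\mathrm{PR}$ is $\gamma$-strongly convex with $\gamma>0$, and $\|\nabla\mathrm{PR}\|\le L$.

**Assumption 3 (Decisions and Constraints).** The set $\Theta$ is closed and convex, and each $g_i$ is convex. For all $\theta\in\Theta$ and $\lambda\succeq0$, we have $\|\theta\|\le R$, $\|g(\theta)\|\le C$, and the Lipschitz bound $\|J(\theta)^\top\lambda\|\le L_g\|\lambda\|$.

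**Assumption 4 (Gradient Variance).** For every fixed $\theta\in\Theta$, $\mathbb E\|G(\theta,Z_0,A)-\nabla\mathrm{PR}(\theta)\|^2\le\sigma^2$.

**Assumption 5 (Injected Noise).** The $u_t$ are i.i.d., and for some $\kappa_1,\kappa_2,\kappa_3>0$,

$$
\mathbb E\,u_tu_t^\top\succeq\kappa_1I,\qquad \mathbb E\|u_t\|^2\le\kappa_2,\qquad \mathbb E\big[\|u_t\|^2u_tu_t^\top\big]\preceq\kappa_3\,\mathbb E\,u_tu_t^\top .
$$

Yan and Cao assume a $\beta$-smooth loss, which in the usual sense of the term gives $\beta'=\beta$. In place of Assumption 2 they impose the curvature condition

$$
\ell\text{ is }\gamma_\theta\text{-strongly convex in }\theta,\quad \gamma_Z\text{-strongly convex in }Z,\quad\text{and }\gamma_\theta>\beta^2/\gamma_Z. \tag{2}
$$

The first lemma serves only to show that their assumptions imply ours.

**Lemma 1 (Regularity of the Risk).** *Let $\Theta$ be convex. Assumption 1 and condition (2) imply Assumption 2 with*

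$$
L=L_\theta+\rho L_Z,\qquad \gamma=\max\big\{\gamma_\theta-\beta^2/\gamma_Z,\ \gamma_\theta-2\rho\beta+\gamma_Z\sigma_{\min}^2(A)\big\},
$$

*where $\sigma_{\min}(A):=\min_{\|x\|=1}\|Ax\|$.*

The proof is in Appendix A. Any other valid $L$ and $\gamma$ may be used below.

**Remark 1.** Some weakening of the original assumptions is needed for the theorem to have content. No function on $\mathbb R^k$ is both Lipschitz and strongly convex. Moreover, joint $\beta$-smoothness forces $\gamma_\theta,\gamma_Z\le\beta$, which contradicts (2). We make no use of these contradictions. Assumptions 1 and 2 hold, for example, for $\ell=\|\theta\|^2+\sqrt{1+\|Z-\theta\|^2}$ with $\mathcal Z=\mathbb R^d$ and any $A$.

From now on, fix $a\in(0,\gamma)$ and the original parameter choices

$$
T\ge32L_g^2,\qquad \eta=\frac1{\sqrt T},\qquad \zeta_t=\frac2{\kappa_1t+2\kappa_3},\qquad 4L_g^2+2\delta^2\eta^2\le\delta. \tag{3}
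$$

The last condition says that $\delta$ lies between $\delta_\pm:=\big(1\pm\sqrt{1-32\eta^2L_g^2}\big)/(4\eta^2)$. We call such $\delta$ *admissible*. The value $\delta=8L_g^2$ is always admissible. Write

$$
\epsilon_t:=\widehat G_t-\nabla\mathrm{PR}(\theta_t),\qquad r_t:=\|\theta_t-\theta_*\|,\qquad M:=(1+\delta)\sqrt T .
$$

**Lemma 2 (Primal-Dual Inequality).** *Under Assumptions 2 and 3,*

$$
\mathrm{Reg}+\frac{\|[\mathrm{Vio}]^+\|^2}{2M}\le(2R^2+C^2+2L^2)\sqrt T+\sum_{t=1}^T\mathbb E\Big[\Big(\frac1{2a}+\eta\Big)\|\epsilon_t\|^2-\frac{\gamma-a}2r_t^2\Big].
$$

The proof is in Appendix B. Because of the negative term, it suffices to bound $\|\epsilon_t\|^2$ up to a small multiple of $r_t^2$. The bound involves the constants

$$
K:=L_Z+\beta R(1+\rho),\qquad H:=(1+\rho)(\beta'+\rho\beta),\qquad b:=\sqrt{\frac{a(\gamma-a)}{6(1+2a)}},
$$

$$
\bar\alpha:=\max\Big\{\Big(1+\frac{2\kappa_3}{\kappa_1}\Big)\|\widehat A_0-A\|_{\rm F}^2,\ \frac{8\kappa_2\operatorname{tr}\Sigma}{\kappa_1^2}\Big\},\qquad \omega_n:=72H^2R^2\exp\Big(-\frac{nb^2}{8dH^2}\Big).
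$$

Here $\bar\alpha$ is the constant of Yan and Cao, whose proofs index the initial estimate by $1$.

**Lemma 3 (Relative Gradient Error).** *Under Assumptions 1–5,*

$$
\sum_{t=1}^T\mathbb E\big[\|\epsilon_t\|^2-6b^2r_t^2\big]\le2\Big(\frac{\sigma^2T}n+\mathcal E\Big),\qquad\text{where }\ \mathcal E:=3K^2\bar\alpha\ln(T+1)+3T\omega_n .
$$

The proof is in Appendix C. To state the main result next to the original one, define

$$
\begin{aligned}
B(x)&:=(2R^2+C^2+2L^2)\sqrt T+\Big(\frac1a+\frac2{\sqrt T}\Big)\Big(\frac{\sigma^2T}n+x\Big),\\
V(x)&:=\sqrt{1+\delta}\,\Big[(2R+\sqrt2C+2L)\sqrt T+\Big(\sqrt{2/a}\;T^{1/4}+2\Big)\Big(\sigma\sqrt{T/n}+\sqrt x\Big)\Big].
\end{aligned}
$$

In this notation, Theorem 1 of Yan and Cao [2023] asserts that, for some admissible $\delta$ and all $i$,

$$
\mathrm{Reg}\le\frac\gamma{\gamma-a}B(\mathcal E_0),\qquad \mathrm{Vio}_i\le V(\mathcal E_0), \tag{4}
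$$

where $\mathcal E_0:=\frac2n\big(2L_Z^2+\beta^2R^2(1+2\rho)\big)\bar\alpha\ln T$.

> **Theorem 1.** *Let Assumptions 1–5 and (3) hold. For every $n\ge1$ and every admissible $\delta$, Algorithm 1 satisfies*
>
> $$\mathrm{Reg}\le B(\mathcal E).$$
>
> *If $\lambda_*$ is a Lagrange multiplier, then for every $i$,*
>
> $$\mathrm{Vio}_i\le V(\mathcal E)+2(1+\delta)\|\lambda_*\|\sqrt T .$$
>
> *Whether or not a multiplier exists, $\mathrm{Vio}_i\le V(\mathcal E)+2\sqrt{(1+\delta)LR}\;T^{3/4}$.*

*Proof.* Let $v:=\|[\mathrm{Vio}]^+\|\ge\mathrm{Vio}_i$. Since $\eta\le1$, the choice of $b$ gives $6b^2(\frac1{2a}+\eta)\le\frac{\gamma-a}2$. Lemmas 2 and 3 therefore yield

$$
\mathrm{Reg}+\frac{v^2}{2M}\le B(\mathcal E), \tag{5}
$$

which contains the regret bound.

Summing (1) over the iterates gives $\mathrm{Reg}\ge-\lambda_*^\top\mathrm{Vio}\ge-\|\lambda_*\|v$. Then (5) gives $v^2\le2M\|\lambda_*\|v+2MB(\mathcal E)$, and hence $v\le2M\|\lambda_*\|+\sqrt{2MB(\mathcal E)}$. Without a multiplier we still have $\mathrm{Reg}\ge-2LRT$, and hence $v\le\sqrt{4MLRT}+\sqrt{2MB(\mathcal E)}$. Finally, $\sqrt{2MB(x)}\le V(x)$ by subadditivity of the square root. ∎

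**Remark 2.** Take $\delta=8L_g^2$. Since $\omega_n$ decays exponentially in $n$, the regret is $\mathcal O(\sqrt T+T/n)$. Given a multiplier, the violation is $\mathcal O(\sqrt T+T^{3/4}/\sqrt n)$. For $n=\lceil\sqrt T\rceil$, both are $\mathcal O(\sqrt T)$, the remainder $T\omega_n$ tends to zero, and the algorithm uses $\lceil\sqrt T\rceil+2T$ samples.

**Corollary 1 (The Original Statement).** *Let Assumptions 1–5 hold with constants independent of $T$ and $n$. There are $T_0$ and $n_0$ such that, for all $T\ge T_0$ and $n\ge n_0$, both inequalities in (4) hold for some admissible $\delta$. The first holds for every admissible $\delta$.*

The proof is in Appendix D. Its violation part uses $\delta_+\approx T/2$, for which the printed bound is linear in $T$. The informative violation bounds are those of Theorem 1.

**Remark 3.** Apart from constants, Theorem 1 departs from (4) in three ways. Each corresponds to an invalid step in the original proof.

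1. *The violation bound has an additional term.* Their Appendix C uses $\langle\nabla\mathrm{PR}(\theta_*),\theta_t-\theta_*\rangle\ge0$, although $\theta_t$ may be infeasible. This inequality holds on all of $\Theta$ exactly when $\lambda_*=0$ is a multiplier. In that case our additional term vanishes.
2. *The logarithmic term is not divided by $n$.* Their inequality (d2) bounds $\|\frac1n\sum_ix_i\|^2$ by $\frac1{n^2}\sum_i\|x_i\|^2$, for vectors that all share the error $\widehat A_t-A$.
3. *There is a remainder $T\omega_n$.* Their Appendix D applies the variance bound $\sigma^2/n$ at $\theta_t$, which depends on the same $n$ samples.

## 5 Counterexamples

This section shows that none of the three corrections can be omitted. It is not part of the proof of Theorem 1. Every example has $A=0$ and satisfies Assumptions 1–5 on a bounded $\mathcal Z$. Each also satisfies the curvature condition (2), so the failures are not caused by dropping it.

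**Example 1 (No Multiplier).** Let $\Theta=[0,1]$, $Z_0=0$, $\ell=(\theta-1)^2+Z^2/2$ and $g(\theta)=\theta^p$ with $p\ge2$. Then $\widehat A_t=0$, the gradients are exact, and (3) forces $\eta\le1/2$.

Put $x:=\mathrm{Vio}/T$. The dual update gives $\lambda_t\le\sqrt T\,x$. The point $\theta_t+2\eta(1-\theta_t)-\eta p\lambda_t\theta_t^{p-1}$ is at most $1$, so projection cannot decrease it. Summing over $t$ and applying the power mean inequality gives

$$
1\ge\theta_{T+1}-\theta_1\ge\sqrt T\,\big(2-2x^{1/p}-p\sqrt T\,x^{2-1/p}\big).
$$

Hence $x^{1/p}\ge1/4$ or $p\sqrt T\,x^{2-1/p}\ge1$. It follows that, uniformly over admissible $\delta$,

$$
\mathrm{Vio}=\Omega\big(T^{(3p-2)/(4p-2)}\big).
$$

For $p=2$ this is $\Omega(T^{2/3})$, so no choice of $\delta$ gives $\mathcal O(\sqrt T)$ violation. Letting $p$ grow shows that the exponent $3/4$ in Theorem 1 is optimal.

Subtracting a small positive constant from $g$ restores Slater's condition without changing $V(\mathcal E_0)$. For fixed $T$ and $\delta$, the violation is continuous in that constant. Thus, for bounded $\delta$, an additional term is needed even under Slater's condition.

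**Example 2 (Offline Samples Do Not Reduce the Estimation Error).** Let $\Theta=[-1,1]$, $\theta_1=1$, $\ell=\theta^2+Z^2/2$ and $g\equiv-1$. Let $Z_0$ be uniform on $[-1,1]$ and $u_t$ uniform on $\{\pm s\}$. Then $\sigma=0$ and $\kappa_1=\kappa_2=\kappa_3=s^2$. The variables $X_t:=s\widehat A_t$ satisfy

$$
X_t=\frac t{t+2}X_{t-1}+\frac2{t+2}\operatorname{sign}(u_t)(Z_t'-Z_t).
$$

For $t\ge1$ they lie in $[-2,2]$, are almost surely nonzero, and have a joint law that does not depend on $s$ or $n$.

Fix $T$. For small $s$, with probability at least $1/2$ we have $\widehat A_t^2-|\widehat A_t|\ge2\sqrt T$ for all $1\le t\le T$. Since $|\widehat G_t-(2+\widehat A_t^2)\theta_t|\le|\widehat A_t|$, the iterates then alternate between $1$ and $-1$. So $\mathrm{Reg}\ge T/2$ for every $n$ and $\delta$. As $n\to\infty$, however, the regret bound in (4) tends to $11\gamma\sqrt T/(\gamma-a)$. This is smaller than $T/2$ if $T$ was chosen large enough.

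**Example 3 (Reusing Samples Has a Cost).** Let $n=1$, $d=k=10^4$ and $g\equiv-1$, and let $\Theta$ be the unit ball. Let $u_t$ and $Z_0/N$ be uniform on the signed coordinate vectors, where $N$ is a large constant. Then $\kappa_1=1/d$ and $\kappa_2=\kappa_3=1$. Set

$$
\ell(\theta;Z)=\phi(\theta,Z/N)+\tfrac18\|Z\|^2,\qquad \phi(\theta,y)=\tfrac12\|\theta-y\|^2+50\|\theta-yy^\top\theta\|^2 .
$$

Each update replaces one column of $\widehat A_{t-1}$ by a convex combination of that column and $\pm(Z_t'-Z_t)$. So all columns have norm at most $2N$, and we may take $\mathcal Z$ to be the ball of radius $201N$. There $\gamma_\theta=1$, while $\beta$ and $\gamma_Z$ tend to $1/4$ as $N\to\infty$. Hence (2) holds for large $N$.

With $y:=Z_{0,1}/N$, we have $G(\theta,Z_{0,1},0)=(101I-100yy^\top)(\theta-y)$. Its variance is at most $\mathbb E(1+100y^\top\theta)^2\le2$. For $\eta\le1/101$, inequality (c1) of Appendix C gives

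$$
\|\theta_{t+1}-y\|\le(1-\eta)\|\theta_t-y\|+\eta K\|\widehat A_t\|_{\rm F}.
$$

Summing and using (c2) gives $\sum_t\mathbb E\|\theta_t-y\|=\mathcal O(\sqrt T)$. Since $\mathrm{PR}(\theta)-\mathrm{PR}(0)\ge50\|\theta\|^2$, we obtain $\mathrm{Reg}\ge50T-\mathcal O(\sqrt T)$ for every $\delta$. With $\gamma=1$, $a=1/2$ and $\sigma^2=2$, the bound in (4) is only $8T+\mathcal O(\sqrt T)$.

Examples 2 and 3 also show that neither threshold in Corollary 1 can be removed.

## 6 Conclusions

We have derived the regret and violation guarantees of the adaptive primal-dual algorithm from the single inequality (5). Keeping the strong convexity term in the descent step removes the conversion from distances to regret, and the same term pays for reusing the offline samples. The algorithm attains $\mathcal O(\sqrt T)$ regret with $\lceil\sqrt T\rceil+2T$ samples. Its violation is $\mathcal O(\sqrt T)$ when a multiplier exists and $\mathcal O(T^{3/4})$ in general, and the latter exponent cannot be lowered.

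## A Proof of Lemma 1

The value of $L$ follows from $\|G(\theta,Z_0,A)\|\le L_\theta+\rho L_Z$. For $\theta,\theta+x\in\Theta$ and $z=Z_0+A\theta$, we have

$$
\begin{aligned}
\ell(\theta+x;z+Ax)&\ge\ell(\theta;z+Ax)+\langle\nabla_\theta\ell(\theta;z+Ax),x\rangle+\tfrac{\gamma_\theta}2\|x\|^2\\
&\ge\ell(\theta;z)+\langle G(\theta,Z_0,A),x\rangle+\tfrac12\big(\gamma_Z\|Ax\|^2-2\beta\|Ax\|\|x\|+\gamma_\theta\|x\|^2\big).
\end{aligned}
$$

The first line uses strong convexity in $\theta$. The second uses strong convexity and smoothness in $Z$. Completing the square shows that the bracket is at least $(\gamma_\theta-\beta^2/\gamma_Z)\|x\|^2$. Bounding it term by term shows that it is at least $(\gamma_Z\sigma_{\min}^2(A)-2\rho\beta+\gamma_\theta)\|x\|^2$. Take expectations. ∎

## B Proof of Lemma 2

Fix a deterministic $\lambda\succeq0$ and let $\Phi_t:=(r_t^2+\|\lambda_t-\lambda\|^2)/(2\eta)$. Projections are nonexpansive, so expanding the squares in Step 5 gives

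$$
\langle p_t,\theta_t-\theta_*\rangle+\langle q_t,\lambda-\lambda_t\rangle\le\Phi_t-\Phi_{t+1}+\tfrac\eta2\big(\|p_t\|^2+\|q_t\|^2\big). \tag{b1}
$$

By strong convexity of $\mathrm{PR}$, convexity of $g$, the bound $\lambda_t^\top g(\theta_*)\le0$ and Young's inequality,

$$
\begin{aligned}
\langle p_t,\theta_t-\theta_*\rangle&\ge\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_*)+\lambda_t^\top g(\theta_t)+\tfrac{\gamma-a}2r_t^2-\tfrac1{2a}\|\epsilon_t\|^2,\\
\langle q_t,\lambda-\lambda_t\rangle&\ge(\lambda-\lambda_t)^\top g(\theta_t)+\tfrac{\delta\eta}2\big(\|\lambda_t\|^2-\|\lambda\|^2\big).
\end{aligned}
$$

Also $\|p_t\|^2\le2\|\epsilon_t\|^2+4L^2+4L_g^2\|\lambda_t\|^2$ and $\|q_t\|^2\le2C^2+2\delta^2\eta^2\|\lambda_t\|^2$. By (3),

$$
\tfrac\eta2\big(\|p_t\|^2+\|q_t\|^2\big)\le\eta\big(C^2+2L^2+\|\epsilon_t\|^2\big)+\tfrac{\delta\eta}2\|\lambda_t\|^2 .
$$

Substitute these three bounds into (b1). Outside the potential, every term containing $\lambda_t$ cancels:

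$$
\begin{aligned}
&\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_*)+\lambda^\top g(\theta_t)-\tfrac{\delta\eta}2\|\lambda\|^2\\
&\qquad\le\Phi_t-\Phi_{t+1}+\eta(C^2+2L^2)+\big(\tfrac1{2a}+\eta\big)\|\epsilon_t\|^2-\tfrac{\gamma-a}2r_t^2 .
\end{aligned}
$$

Sum over $t$, use $\Phi_{T+1}\ge0$ and $\Phi_1\le(2R^2+\frac12\|\lambda\|^2)\sqrt T$, and take expectations. The terms in $\lambda$, collected on the left, are $\lambda^\top\mathrm{Vio}-\frac M2\|\lambda\|^2$. Choose $\lambda=[\mathrm{Vio}]^+/M$. ∎

## C Proof of Lemma 3

We use Hoeffding's inequality in the following form.

**Fact C1** [Pinelis, 1994, Theorem 3.5]. *If $X_1,\dots,X_n$ are independent mean-zero vectors in a Euclidean space with $\|X_i\|\le c$, then $\mathbb P(\|\frac1n\sum_iX_i\|\ge x)\le2e^{-nx^2/(2c^2)}$ for all $x>0$.*

Let $\Delta_t:=\widehat A_t-A$ and $h(\theta):=\frac1n\sum_iG(\theta,Z_{0,i},A)-\nabla\mathrm{PR}(\theta)$. In $G(\theta_t,Z_{0,i},\widehat A_t)$, replacing the factor $\widehat A_t^\top$ by $A^\top$ changes the value by at most $L_Z\|\Delta_t\|_{\rm F}$. Then replacing $\widehat A_t$ by $A$ inside the two gradients changes it by at most $(1+\rho)\beta R\|\Delta_t\|_{\rm F}$. Hence

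$$
\|\epsilon_t-h(\theta_t)\|\le K\|\Delta_t\|_{\rm F}. \tag{c1}
$$

**Estimation error.** The vector $w_t:=Z_t'-Z_t-Au_t$ is independent of $(\Delta_{t-1},u_t)$, has mean zero, and satisfies $\mathbb E\|w_t\|^2=2\operatorname{tr}\Sigma$. Step 2 reads

$$
\Delta_t=\Delta_{t-1}(I-\zeta_tu_tu_t^\top)+\zeta_tw_tu_t^\top .
$$

Put $\tau:=t+2\kappa_3/\kappa_1$, so that $\kappa_1\zeta_t=2/\tau$. Since $\kappa_3\zeta_t\le1$, Assumption 5 gives

$$
0\preceq\mathbb E\big[(I-\zeta_tu_tu_t^\top)^2\big]\preceq I-\zeta_t\,\mathbb E\,u_tu_t^\top\preceq(1-2/\tau)I .
$$

The bound $\mathbb E\|\Delta_{t-1}\|_{\rm F}^2\le\bar\alpha/\tau$ holds for $t=1$ by the definition of $\bar\alpha$. It follows for all $t$ by induction, because

$$
\mathbb E\|\Delta_t\|_{\rm F}^2\le\Big(1-\frac2\tau\Big)\frac{\bar\alpha}\tau+\frac{8\kappa_2\operatorname{tr}\Sigma}{\kappa_1^2\tau^2}\le\frac{\bar\alpha(\tau-1)}{\tau^2}\le\frac{\bar\alpha}{\tau+1}. \tag{c2}
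$$

In particular, $\sum_{t=1}^T\mathbb E\|\Delta_t\|_{\rm F}^2\le\bar\alpha\ln(T+1)$.

**Sampling error.** Define

$$
\psi(\theta):=\|h(\theta)-h(\theta_*)\|-b\|\theta-\theta_*\|,\qquad W:=\max_\Theta\psi .
$$

The map $G(\cdot,Z_0,A)$ is $H$-Lipschitz, and therefore so is $\nabla\mathrm{PR}$. Thus $b\le\gamma\le H$, and $\psi$ is $3H$-Lipschitz. Since $\psi(\theta_*)=0$, the ratio $s:=W/(6HR)$ lies in $[0,1]$.

For fixed $\theta\ne\theta_*$, the vector $h(\theta)-h(\theta_*)$ is an average of $n$ independent mean-zero vectors of norm at most $2H\|\theta-\theta_*\|$. Fact C1 gives $\mathbb P(\psi(\theta)\ge0)\le2e^{-nb^2/(8H^2)}$.

Let $\theta^\circ$ maximize $\psi$. The set $(1-s)\theta^\circ+s\Theta$ is contained in $\Theta$ and lies within distance $2Rs$ of $\theta^\circ$. On it, $\psi\ge W-6HRs=0$. This set occupies a fraction at least $s^d$ of the volume of $\Theta$, measured in the affine hull of $\Theta$. Fubini's theorem therefore gives $\mathbb E\,s^d\le2e^{-nb^2/(8H^2)}$. Since $\mathbb E\,s^2\le\mathbb E\,s\le(\mathbb E\,s^d)^{1/d}$, we obtain

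$$
\mathbb E\,W^2\le\omega_n. \tag{c3}
$$

**Total error.** By (c1) and the definition of $W$,

$$
\|\epsilon_t\|\le\|h(\theta_*)\|+br_t+W+K\|\Delta_t\|_{\rm F},
$$

however $\theta_t$ depends on the samples. Hence

$$
\|\epsilon_t\|^2-6b^2r_t^2\le2\|h(\theta_*)\|^2+6W^2+6K^2\|\Delta_t\|_{\rm F}^2 .
$$

The point $\theta_*$ is deterministic, so Assumption 4 gives $\mathbb E\|h(\theta_*)\|^2\le\sigma^2/n$. Take expectations, sum over $t$, and apply (c2) and (c3). ∎

## D Proof of Corollary 1

Let $c:=a/(\gamma-a)$. For large $T$, we have $3(\frac1a+2)K^2\bar\alpha\ln(T+1)\le2cR^2\sqrt T$. If $\sigma>0$, then $3\omega_n\le c\sigma^2/n$ for large $n$. If $\sigma=0$, the continuous function $h$ vanishes identically with probability one, so $W=0$ and $\omega_n$ may be replaced by $0$. In both cases Theorem 1 gives

$$
\mathrm{Reg}\le(1+c)B(0)\le\frac\gamma{\gamma-a}B(\mathcal E_0).
$$

For $\delta=\delta_+$ we have $\delta/T\to1/2$. Hence, for large $T$,

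$$
\mathrm{Vio}_i\le CT\le\sqrt{\delta T}\,(2R+\sqrt2C)\le V(\mathcal E_0).\qquad∎
$$
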